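# Sharpness-Aware Deep Unfolding Networks Converge at the Optimal Rate for Black-Box Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for deep unfolding networks (DUNs) usually require a convex prior or a nearly isometric sensing matrix. For Sharpness-Aware DUNs (SADUNs), the known guarantee covers soft thresholding under a mutual coherence condition and a small perturbation radius. We prove that SADUNs converge linearly with black-box denoisers, which may be nonconvex and discontinuous, at any finite restricted condition number $\kappa$. For proximal denoisers, depth $O(\kappa^2\log(1/\varepsilon))$ suffices, regardless of the dimension and of the norm of the matrix. For projection-type denoisers we determine the best linear rate of any deterministic algorithm exactly, and SADUNs come arbitrarily close to it. Without the perturbation, no choice of weights has this guarantee. For sparse coding, the null space property replaces coherence, for every monotone rule between soft and hard thresholding. For soft thresholding, the radius need not be small.

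## 1 Introduction

A linear inverse problem asks for a structured signal $x^\star\in\mathbb R^n$ given

$$y=Ax^\star+\nu,\qquad A\in\mathbb R^{m\times n},\quad \|\nu\|\le\sigma. \tag{1}$$

A DUN solves it with layers that alternate a data step and a denoising step (Gregor & LeCun, 2010). SADUNs (Anonymous, n.d.) add a perturbation before these steps and subtract it afterwards. Their main theorem gives the error bound $sB\exp(-ct)$ for $s$-sparse signals with entries bounded by $B$. It requires soft thresholding, a small radius $\rho$, and a coherence condition that allows only $s=O(\sqrt m)$. For normalized perturbations, its proof also leaves an additive error proportional to $\rho$. The black-box priors that motivate the architecture are not covered.

Earlier guarantees fall into three groups. **Sparsity-specific** results use coherence (Chen et al., 2018; Liu et al., 2019) or restricted eigenvalues (Xiao & Zhang, 2013). Chen et al. (2021) obtain faster rates under coherence. Hard thresholding tolerates large condition numbers when its sparsity level is enlarged (Jain et al., 2014; Axiotis & Sviridenko, 2022).

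For **convex priors**, sharpness gives linear convergence (Roulet et al., 2020). The unrolled methods FIRENET and WARPd need depth $O((\|A\|/\alpha)\log(1/\varepsilon))$, where $\alpha$ is the sharpness constant (Colbrook et al., 2022; Colbrook, 2022). Ding & Wang (2023) obtain nearly dimension-free rates by mirror descent in $\ell_p$ and Schatten norms.

For **general nonconvex priors and denoisers**, analyses of projected gradient descent need the restricted condition number to lie below a bound fixed by the denoiser (Blumensath, 2011; Oymak et al., 2018, Theorem 1.2; Liu et al., 2021).

Our starting point is that subtracting the perturbation can average the denoiser output with the previous estimate. This leads to four contributions.

- **Linear convergence for black-box priors.** Theorem 1 needs no convexity, continuity or near-isometry. Its rate does not involve $\|A\|$ or the dimension, and the network has only scalar parameters.
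- **The optimal rate.** Theorem 2 gives a matching lower bound for all deterministic algorithms. It also shows that the order of our restricted condition is necessary up to a constant factor.
- **A provable benefit of the perturbation.** By Theorem 3, unperturbed networks fail under the same assumption, even with arbitrary untied weight matrices.
- **Sparse coding beyond coherence.** Corollary 1 proves the SADUN bound under the null space property for every radius, and extends linear convergence to nonconvex thresholding rules.

Averaging the answers of an oracle goes back to conditional gradient methods such as Gilbert's (1966). Allen-Zhu et al. (2017) combine it with long proximal steps for a convex problem, and Rozell et al. (2008) study related thresholding dynamics. We claim no novelty for the averaged iteration itself. The contributions are its realization by SADUNs, its analysis for black-box denoisers, and the lower bounds.

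## 2 Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $a_+=\max\{a,0\}$, and $f(x)=\frac12\|Ax-y\|^2$.

### 2.1 ISTA-based DUNs

The usual signal class is $\mathcal X(B,s)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}$. The generalized coherence $\mu$ is the least value of $\max_{i\ne j}|(WA)_{ij}|$ over all $W$ for which $WA$ has unit diagonal. The proofs for LISTA-CP and SADUNs assume $(2s-1)\mu<1$. Since $n^2=(\operatorname{tr}WA)^2\le m\|WA\|_F^2$, we have $\mu^2\ge1/(2m)$ whenever $n\ge2m$.

**Definition 1 (Null space property).** *$A$ has the null space property of order $s$ if $\|v_S\|_1<\|v_{S^c}\|_1$ for all nonzero $v\in\ker A$ and all $|S|\le s$.*

This property is necessary and sufficient for $\ell_1$ minimization to recover every $s$-sparse vector. Gaussian matrices have it with high probability once $m\ge Cs\log(en/s)$ (Foucart & Rauhut, 2013). It follows from $(2s-1)\mu<1$, because $Av=0$ gives $|v_i|\le\mu\|v\|_1/(1+\mu)$.

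### 2.2 Proximal Operators and Denoisers

A *denoiser* is any family of maps $D_\theta:\mathbb R^n\to\mathbb R^n$, $0<\theta<\infty$. A layer may also bypass the denoiser or switch it off, written $D_0=\mathrm{Id}$ and $D_\infty=0$. For thresholding on bounded inputs, these correspond to a zero threshold and a large finite threshold.

**Property 1.** *Let $R$ be any penalty with $R(x^\star)<\infty$. Let $p$ minimize $\frac12\|p-u\|^2+\theta R(p)$, and put $e=p-x^\star$. Then*

$$\langle u-x^\star,e\rangle\ge\theta\,(R(p)-R(x^\star))+\zeta\|e\|^2$$

*with $\zeta=\frac12$. If $R$ is convex, this holds with $\zeta=1$.*

The first claim compares the objective at $p$ and at $x^\star$. The second is the subgradient inequality for $u-p\in\theta\,\partial R(p)$.

A convex prior is *$\alpha$-sharp* on a class $\mathcal X\subset\operatorname{dom}R$ if

$$\alpha\|e\|\le\|Ae\|+R(x^\star+e)-R(x^\star)\qquad(x^\star\in\mathcal X,\ e\in\mathbb R^n). \tag{2}$$

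### 2.3 The Sharpness-Aware Layer

Starting from $x^{(0)}=g^{(0)}=0$, a SADUN computes

$$\begin{aligned}
\epsilon^{(t)}&=\rho^{(t)}\big(1-\beta^{(t)}+\beta^{(t)}/\|g^{(t)}\|\big)g^{(t)},\\
u^{(t)}&=x^{(t)}+\epsilon^{(t)}-W^{(t)}\big(A(x^{(t)}+\epsilon^{(t)})-y\big),\\
x^{(t+1)}&=D_{\theta^{(t)}}(u^{(t)})-\epsilon^{(t)},\qquad g^{(t+1)}=u^{(t)}-D_{\theta^{(t)}}(u^{(t)}),
\end{aligned}\tag{3}$$

where $\epsilon^{(t)}=0$ if $g^{(t)}=0$. The SADUN paper prints several slightly different forms of this layer. We use its update (14) with the subgradient from its Section 3.2, which is the form used in its proof. That proof also multiplies $\epsilon^{(t)}$ by a support mask. We use no mask unless stated.

## 3 An Averaging Architecture for SADUNs

### 3.1 Averaging through the Perturbation

Let $\beta^{(t)}=0$. A layer with $W=0$, $\theta=\infty$ and radius $\rho$ maps $(x,g)$ to $(-\rho g,\,x+\rho g)$. Four such layers with radii $0,1,0,a$ therefore act as

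$$(x,g)\mapsto(0,x)\mapsto(-x,x)\mapsto(0,-x)\mapsto(ax,-ax).$$

Call this block $\mathrm{Copy}(a)$. Follow $\mathrm{Copy}(1)$ by a layer with $\rho=1-\delta$ and $W=\gamma A^\top$. In that layer $\epsilon=-(1-\delta)x$ and $x+\epsilon=\delta x$. Hence, over the five layers, $z=\delta x$ is updated to

$$z^+=(1-\delta)z+\delta\,D_\theta\big(z-\gamma\nabla f(z)\big). \tag{4}$$

### 3.2 A Summary of the Network

**Algorithm 1** Averaged SADUN

> **Input:** $y$, $A$, step $\gamma>0$, weight $\delta\in(0,1)$, levels $\theta_0,\dots,\theta_{J-1}$
>
> **for** $j=0$ **to** $J-1$: apply $\mathrm{Copy}(1)$, then layer (3) with $(\rho,\beta,W,\theta)=(1-\delta,\,0,\,\gamma A^\top,\,\theta_j)$
>
> apply $\mathrm{Copy}(\delta)$ and output $x$

The output is the $J$-th iterate of (4) started from $0$. The network has $5J+4$ layers and calls the denoiser $J$ times. All its radii lie in $[0,1]$. It can be padded to any larger depth by initial layers with $W=0$, $\rho=0$ and $\theta=\infty$.

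## 4 Theoretical Results

Fix a signal class $\mathcal X$ and constants $0<\alpha\le L$, $0<\zeta\le1$ and $N\ge0$. Put $\kappa=L/\alpha$ and $[z]=\alpha\|z\|+\|Az\|$. Let $Y>0$ be an upper bound for $[x^\star]$ on $\mathcal X$.

**Assumption 1 (Order $k$).** *For each $x^\star\in\mathcal X$ and $0<\theta<\infty$, there is a real function $h$ on the error set $\mathcal E=D_\theta(\mathbb R^n)-x^\star$ such that*

$$\langle u-x^\star,e\rangle\ge\theta h(e)+\zeta\big(\|e\|^2-N^2\theta^2\big)_+\quad\text{whenever }e=D_\theta(u)-x^\star, \tag{5}$$

$$\|Ae\|\le L\|e\|+\tfrac1{40}h(e)_+\quad\text{for }e\in\mathcal E, \tag{6}$$

$$\alpha\Big\|\sum_{i=1}^kw_ie_i\Big\|\le\Big\|A\sum_{i=1}^kw_ie_i\Big\|+\sum_{i=1}^kw_ih(e_i)\quad\text{for }e_i\in\mathcal E,\ w_i\ge0. \tag{7}$$

The network never uses $h$. By Property 1, every proximal map satisfies (5) with $N=0$ and $h(e)=R(x^\star+e)-R(x^\star)$. The constant $N$ accommodates the jumps of thresholding rules in Section 5.

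Conditions (6) and (7) are upper and lower restricted singular value bounds. Condition (6) holds for any $L\ge\|A\|$, but much smaller values are often possible. For a convex prior, (2) and Jensen's inequality give (7) at every order.

**Theorem 1 (Linear convergence).** *Set*

$$\gamma=\frac{2\cdot10^4}{\alpha^2},\qquad \frac1\delta=\max\Big\{\frac{4\gamma L^2}{\zeta},\ 12\gamma^2L^2N^2\Big\},\qquad k=\Big\lceil\frac6\delta\Big\rceil,$$

*so that $k=\Theta\big(\kappa^2(\zeta^{-1}+N^2/\alpha^2)\big)$. Suppose Assumption 1 holds at order $k$. For every $T$ there is a SADUN of depth $T$ such that, for all $x^\star\in\mathcal X$ and $\|\nu\|\le\sigma$,*

$$\|x^{(T)}-x^\star\|\le\frac{4Y\,2^{-T/(5k)}+12\sigma}{\alpha}.$$

*Its weights are $0$ or $\gamma A^\top$, and its scalar parameters depend only on $\alpha,L,\zeta,N,Y,\sigma,T$.*

We say that the assumption is of *projection type* if it holds with $h=0$ and $N=0$. For $\zeta=\frac12$, condition (5) then says exactly that $D_\theta(u)$ is at least as close to $u$ as $x^\star$ is.

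**Theorem 2 (The optimal rate).** *Let $\sigma=0$ and $\kappa>1$, and consider Assumption 1 of projection type. Put*

$$q_\star=\frac{\kappa^2-1}{\kappa^2-1+2\zeta},\qquad M=1+\frac{\kappa^2-1}{\zeta}.$$

*(a) If the assumption holds at every order and $q_\star<q<1$, then Algorithm 1 with suitable constant parameters has error at most $C(q,\kappa,\zeta)\,q^JY/\alpha$. If it holds only at order $k=\lceil7\kappa^2/\zeta\rceil$, suitable constant parameters give error at most $2^{-I}Y/\alpha$ after $J=Ik$ calls.*

*(b) Let $\zeta<1$ and $J\ge1$. There is a matrix $A$ such that every deterministic algorithm that knows $A,y$ and makes at most $J$ adaptive denoiser calls has:*

- *error at least $q_\star^J$ on some instance that satisfies the assumption at every order;*
- *error at least $1$ on some instance that satisfies it at order $\lfloor M\rfloor$.*

*Both instances have $\alpha=Y=1$.*

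Thus $q_\star$ is the exact minimax rate per denoiser call. For $\zeta=\frac12$ it equals $1-\kappa^{-2}$. For $N=0$, $\zeta<1$ and $\kappa\ge2$, both the exponent and the order $k$ in Theorem 1 are optimal up to absolute constants.

The parameters above do not depend on the denoiser. An ordinary DUN has no such guarantee.

**Theorem 3 (The perturbation is necessary).** *Let $T\ge1$ and $\sigma=0$. There is a matrix $A$ with the following property. For every network (3) of depth $T$ with $\rho^{(t)}\equiv0$, arbitrary $W^{(t)}$ and arbitrary $\theta^{(t)}\in[0,\infty]$, there are a closed set $\mathcal K$ and a signal $x^\star\in\mathcal K$ such that:*

- *the nearest-point denoiser of $\mathcal K$ satisfies Assumption 1 of projection type at every order, with $\alpha=1$, $L=2$, $\zeta=\frac12$ and $Y=4$;*
- *with this denoiser, $\|x^{(T)}-x^\star\|\ge\frac12$.*

*One can take (a) $\|A\|=4$ and $\mathcal K$ finite, or (b) $\|A\|=2^{24T+1}$ and $\mathcal K$ convex.*

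On the same instances, Algorithm 1 has error at most $Ce^{-cT}$ with absolute constants. Our last theorem treats perturbation parameters that are prescribed in advance.

**Theorem 4 (Prescribed radii).** *Let $R$ be closed and convex with $R\ge R(0)=0$. Suppose $R$ is $\alpha$-sharp on $\mathcal X$ with $\alpha\le\|A\|$, and let $D_\theta=\operatorname{prox}_{\theta R}$.*

*(a) If $\sigma=0$, there is one sequence $\{W^{(t)},\theta^{(t)}\}$ such that, for all $\rho^{(t)},\beta^{(t)}$, with or without the mask, and for all $x^\star\in\mathcal X$ and $t\ge0$,*

$$\|x^{(t)}-x^\star\|\le\big(1+\alpha^2/\|A\|^2\big)^{-t/4}\sup_{x\in\mathcal X}\|x\|.$$

*(b) For $\beta^{(t)}\equiv0$ and any constant radius $\rho\ne0$, there is a sequence $\{W^{(t)},\theta^{(t)}\}$ such that, for all $x^\star\in\mathcal X$ and odd $t$,*

$$\|x^{(t)}-x^\star\|\le C\big(Ye^{-c\alpha t/\|A\|}+\sigma\big)/\alpha,$$

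*where $C,c>0$ are absolute constants.*

For these convex priors, Theorems 1 and 4 give depth $O(\min\{\kappa^2,\|A\|/\alpha\}\log(1/\varepsilon))$. The second term matches WARPd. The first can be smaller by an unbounded factor, as the instances of Theorem 3(b) show.

## 5 Sparse Coding (LASSO)

A *thresholding rule* is a family of nondecreasing functions $\phi_\vartheta$ such that $\phi_\vartheta(u)$ lies between $\operatorname{sgn}(u)(|u|-\vartheta)_+$ and $u\,1_{|u|>\vartheta}$. Soft, hard, firm and SCAD thresholding are examples. We let $D_\theta$ apply $\phi_{\lambda\theta}$ to each coordinate, with $\lambda$ chosen in the proof.

**Corollary 1.** *Let $A$ have the null space property of order $s$, and let $\mathcal X=\mathcal X(B,s)$.*

*(a) For soft thresholding and $\sigma=0$, there are $c=c(A,s)>0$ and $\{W^{(t)},\theta^{(t)}\}$ such that, for all $\rho^{(t)},\beta^{(t)}$, with or without the mask,*

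$$\|x^{(t)}-x^\star\|\le\sqrt s\,B\exp(-ct)\qquad(x^\star\in\mathcal X,\ t\ge0).$$

*(b) Every thresholding rule satisfies Assumption 1 at every order, with constants depending only on $A$ and $s$. Hence Theorem 1 applies.*

*(c) Suppose that for some $a>0$ and $0<\Delta\le\frac12$,*

$$\|e_S\|\le(1-2\Delta)\|e_{S^c}\|_1/\sqrt s+\|Ae\|/a\qquad(e\in\mathbb R^n,\ |S|\le s). \tag{8}$$

*Suppose also that every submatrix with at most $\ell$ columns has norm at most $U$, for some integer $\ell\ge160^2sU^2/a^2$. Then (b) holds with $k=O(U^2/(a^2\Delta^4))$ in Theorem 1.*

Part (a) implies the main theorem of the SADUN paper. It has a weaker hypothesis, a smaller prefactor and no restriction on $\rho$. In (c), condition (8) is the robust null space property. No lower eigenvalue bound at order $\ell$ is needed, and the rate is dimension-free.

## 6 Further Consequences for Plug-and-Play Priors

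Let $\mathcal X$ lie in a closed union of subspaces, and let $D_\theta$ be a nearest-point map onto that union. Let $L$ bound the singular values of $A$ from above on sums of two of the subspaces. Let $\alpha$ bound them from below on sums of $k+1$. Theorem 2(a) gives linear convergence as soon as $k\ge14L^2/\alpha^2$. This allows large condition numbers without a projection onto an enlarged model.

The denoiser need not come from a penalty. Suppose $D_\theta=(I+\theta\mathcal M)^{-1}$ for a maximal monotone operator $\mathcal M$, the model learned by Pesquet et al. (2021), and $\mathcal M(x^\star)\ne\emptyset$. Monotonicity gives (5) with $\zeta=1$, $N=0$ and $h(e)=\sup_{v\in\mathcal M(x^\star)}\langle v,e\rangle$. Theorem 1 then applies under (6) and (7).

## 7 Conclusion and Future Works

The sharpness-aware perturbation lets an unfolded network reach the optimal black-box rate, which is impossible without it. Several limitations remain. Theorem 1 uses $\beta=0$, layer-dependent radii and switched-off denoisers, and its constants are large. Under coherence, the classical analysis gives a better numerical rate. The lower bound in Theorem 2 ranges over all denoisers that satisfy Assumption 1, so special denoisers may admit faster algorithms. Verifying the assumption for trained denoisers, and treating normalized perturbations in Theorem 1, remain open.

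## References

Z. Allen-Zhu, E. Hazan, W. Hu, and Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. *NeurIPS*, 2017.

Anonymous. SADUNs: Sharpness-aware deep unfolding networks for image restoration. Manuscript under review, n.d.

A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. *IEEE Trans. Inf. Theory*, 2011.

X. Chen, J. Liu, Z. Wang, and W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

X. Chen, J. Liu, Z. Wang, and W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021.

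M. J. Colbrook. WARPd: A linearly convergent first-order method for inverse problems with approximate sharpness conditions. arXiv:2110.12437; *SIAM J. Imaging Sci.*, 2022.

M. J. Colbrook, V. Antun, and A. C. Hansen. The difficulty of computing stable and accurate neural networks. *PNAS*, 2022.

L. Ding and A. L. Wang. Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873, 2023.

S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control*, 1966.

K. Gregor and Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

P. Jain, A. Tewari, and P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

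E. Knill, R. Laflamme, and L. Viola. Theory of quantum error correction for general noise. *Phys. Rev. Lett.*, 2000.

J. Liu, X. Chen, Z. Wang, and W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. *NeurIPS*, 2021.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Oymak, B. Recht, and M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. arXiv:1507.04793; *IEEE Trans. Inf. Theory*, 2018.

J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux. Learning maximally monotone operators for image recovery. *SIAM J. Imaging Sci.*, 2021.

V. Roulet, N. Boumal, and A. d'Aspremont. Computational complexity versus statistical performance on sparse recovery problems. *Inf. Inference*, 2020.

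C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen. Sparse coding via thresholding and local competition in neural circuits. *Neural Comput.*, 2008.

L. Xiao and T. Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.*, 2013.

## A Appendix

### A.1 Proof of Theorem 1

Let $z_j$ denote the iterate of (4) minus $x^\star$, and let $e_j$ be the corresponding denoiser error. With $q=1-\delta$, we have $z_{j+1}=qz_j+\delta e_j$. Define the indefinite quadratic

$$\Phi(z)=\tfrac12\|Az\|^2-\langle\nu,Az\rangle-\tfrac1{2\gamma}\|z\|^2.$$

The denoiser input is $x^\star-\gamma\nabla\Phi(z_j)$. For $\theta=\gamma\tau$, condition (5) therefore reads

$$\langle\nabla\Phi(z_j),e_j\rangle+\tau h(e_j)+\tfrac\zeta\gamma E_j\le0,\qquad E_j=\big(\|e_j\|^2-N^2\gamma^2\tau^2\big)_+. \tag{9}$$

Consider a stage of $k$ steps with a fixed $\tau\ge\sigma$, started at any $z_0$ with $[z_0]\le12\tau$. We show that $[z_k]\le6\tau$. Put

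$$\bar h_0=0,\qquad \bar h_{j+1}=q\bar h_j+\delta h(e_j),\qquad V_j=\Phi(z_j)+\tau\bar h_j.$$

We prove by induction on $j\le k$ that

$$\|Az_j\|\le17\tau,\qquad\alpha\|z_j\|\le99\tau,\qquad V_j\le\big(84q^j+\tfrac23\big)\tau^2. \tag{10}$$

This holds for $j=0$, since $\Phi(z_0)\le(72+12)\tau^2$. Assume it for some $j<k$, and write $z,e,E$ for $z_j,e_j,E_j$.

**Step 1: Size of one step.** We have $\|Az-\nu\|\le18\tau$ and $\|z\|/\gamma\le L\tau$. Hence (9) gives

$$\tau h(e)+\tfrac\zeta\gamma E\le18\tau\|Ae\|+L\tau\|e\|. \tag{11}$$

If $h(e)>0$, inserting (6) gives $0.55\,h(e)\le19L\|e\|$. So in all cases (6) yields $\|Ae\|\le2L\|e\|$.

By (7) with one term, $h(e)\ge-\|Ae\|$. Then (11) gives $\zeta E/\gamma\le40L\tau\|e\|$, and therefore

$$\|e\|\le N\gamma\tau+40\gamma L\tau/\zeta.$$

The choice of $\delta$ ensures $\delta\gamma LN\le1$ and $40\delta\gamma L^2/\zeta\le10$. Thus $\alpha\delta\|e\|\le11\tau$ and $\alpha\|z_{j+1}\|\le110\tau$. In particular,

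$$\tfrac1{2\gamma}\|z_i\|^2\le\tfrac13\tau^2\qquad(i=j,\ j+1). \tag{12}$$

**Step 2: Decrease of the potential.** Expanding the quadratic gives

$$\Phi(z_{j+1})\le\Phi(z)+\delta\langle\nabla\Phi(z),e-z\rangle+\delta^2\|Ae\|^2+\delta^2\|Az\|^2.$$

Moreover,

$$\langle\nabla\Phi(z),z\rangle=\Phi(z)+\tfrac12\|Az\|^2-\tfrac1{2\gamma}\|z\|^2,$$

$$\delta\|Ae\|^2\le4\delta L^2(E+N^2\gamma^2\tau^2)\le\tfrac\zeta\gamma E+\tfrac13\tau^2.$$

Combining these with (9), (12) and $\delta\le\frac12$ gives $V_{j+1}\le qV_j+\frac23\delta\tau^2$. This proves the last part of (10) at $j+1$.

**Step 3: Upper bound of the recovery error.** Put $a=\|Az_{j+1}\|/\tau$ and $b=\alpha\|z_{j+1}\|/\tau$. The vector $z_{j+1}-q^{j+1}z_0$ is a nonnegative combination of at most $k$ errors, with the same weights as $\bar h_{j+1}$. By (7) and the triangle inequality,

$$\bar h_{j+1}\ge(b-a-12q^{j+1})\tau.$$

By (12), $\Phi(z_{j+1})\ge(\frac12a^2-a-\frac13)\tau^2$. The bound on $V_{j+1}$ now gives

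$$\tfrac12a^2-2a+b\le96q^{j+1}+1.$$

Hence $b\le99$ and $(a-2)^2\le198$, which completes the induction. When $j+1=k$, we have $q^k\le e^{-6}$, so

$$a+b\le3a-\tfrac12a^2+1+96e^{-6}<6.$$

**Step 4: Error bound for the whole class.** Use $\tau_i=\max\{2^{-i}Y/12,\sigma\}$ in stage $i=0,1,\dots$. Initially $[-x^\star]\le12\tau_0$, and $6\tau_i\le12\tau_{i+1}$ for all $i$. After $I$ stages, therefore,

$$[z]\le12\tau_I\le2^{-I}Y+12\sigma.$$

Depth $T$ allows $I=\max\{0,\lfloor(T-4)/(5k)\rfloor\}\ge T/(5k)-2$ stages, where for $I=0$ the network outputs $0$. This proves the theorem. □

### A.2 Proof of Theorem 2

**Upper bound.** Rescale $A$ so that $\alpha=1$, and keep the notation of A.1 with $\nu=0$. Fix any $\theta$ and any $\gamma>1$, and set

$$q=1-\delta=\frac{\gamma\kappa^2-1}{\gamma\kappa^2-1+2\zeta}.$$

As $\gamma$ ranges over $(1,\infty)$, $q$ ranges over $(q_\star,1)$. By (5) and (6),

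$$\begin{aligned}
\Phi(z_{j+1})&=q^2\Phi(z_j)+q\delta\langle\nabla\Phi(z_j),e_j\rangle+\delta^2\Phi(e_j)\\
&\le q^2\Phi(z_j)+\frac\delta{2\gamma}\big(\delta(\gamma\kappa^2-1)-2q\zeta\big)\|e_j\|^2=q^2\Phi(z_j).
\end{aligned}$$

It follows that $\|Az_j\|\le\gamma^{-1/2}\|z_j\|+q^j[z_0]$. If (7) holds at order $j$, applying it to $z_j-q^jz_0$ gives $\|z_j\|\le\|Az_j\|+q^j[z_0]$. Therefore

$$\|z_j\|\le\frac{2q^j[z_0]}{1-\gamma^{-1/2}},$$

which is the first claim of (a).

For $\gamma=4$ these bounds give $[z_j]\le7q^j[z_0]$, and $\delta\ge2\zeta/(5\kappa^2)$. With $k=\lceil7\kappa^2/\zeta\rceil$ we have $7q^k\le7e^{-2.8}<\frac12$. Applying this to each block of $k$ steps proves the second claim.

**Lower bound.** We use a resisting oracle (Nemirovski & Yudin, 1983). Its answers have orthogonal residuals, as in lower bounds for conditional gradient methods (Jaggi, 2013).

Let

$$m=J+1,\qquad n=3J+3,\qquad A=\frac{\kappa}{\sqrt{1-\zeta}}\,[I_m\ \ 0],\qquad y=0.$$

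Fix $q\in\{q_\star,1\}$. Put $r=\sqrt{(1-\zeta)/\zeta}$, $c_j=q^j\sqrt{1-q^2}$ for $j<J$, and $c_J=q^J$. We may assume that the algorithm makes exactly $J$ distinct queries $(\theta_i,u_i)$.

At query $i$, choose two unit vectors:

- $v_{i-1}\in\ker A$, orthogonal to $u_1,\dots,u_i$ and to the earlier $v_j$;
- $a_i\perp\ker A$, orthogonal to $u_i$ and to the earlier $a_j$.

Answer $\sum_{j<i}c_jv_j+rq^ia_i$. After the algorithm stops, choose a unit vector $v_J\in\ker A$ orthogonal to all queries, to the output and to the earlier $v_j$. The dimensions permit all these choices.

Set $x^\star=\sum_{j\le J}c_jv_j$, and define $D_\theta(u)=x^\star$ at every pair that was not queried. Then $Ax^\star=y$ and $[x^\star]=1$. The output has error at least $c_J=q^J$.

It remains to check Assumption 1. The nonzero errors are $e_i=rq^ia_i-t_i$, where $t_i=\sum_{j\ge i}c_jv_j$ has norm $q^i$. Since $u_i\perp e_i$,

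$$\langle u_i-x^\star,e_i\rangle=q^{2i}=\zeta\|e_i\|^2,\qquad\|Ae_i\|=\kappa\|e_i\|.$$

So (5) and (6) hold. For $e=\sum_iw_ie_i$ and $b_i=w_iq^i$,

$$\|Ae\|^2-\|e\|^2=M\|b\|^2-\sum_{i,j}q^{|i-j|}b_ib_j.$$

If $q=q_\star$, the symmetric matrix $(q^{|i-j|})$ has row sums at most $(1+q)/(1-q)=M$, so (7) holds at every order. If $q=1$, Cauchy–Schwarz gives (7) whenever $b$ has at most $M$ nonzero entries. □

### A.3 Proof of Theorem 3

Take $m=(T+2)(2T+1)$, $n=(T+1)m+2$ and $A=\Lambda[I_m\ \ 0]$, where $\Lambda$ is the stated norm.

**Step 1: Reduction to scalar steps.** A layer with $\theta=\infty$ returns the network to $x=0$, so we discard all layers up to the last such one. Products of matrices of the form $I-WA$ have the same form, so a layer with $\theta=0$ merges into the next layer. The error thus undergoes at most $T$ maps

$$e\mapsto\Pi\big((I-W_tA)e\big),$$

where $\Pi$ is the nearest-point map of $\mathcal K-x^\star$. The last map may lack $\Pi$. Write $W_t$ with upper block $\Lambda M_t\in\mathbb R^{m\times m}$ and lower block $W_t'$.

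We use an argument of Knill et al. (2000). Choose successively $T+2$ orthonormal vectors $r_i\in\mathbb R^m$ with $\langle r_i,M_tr_j\rangle=0$ for all $t$ and $i\ne j$. This is possible because each earlier vector imposes at most $2T+1$ linear constraints.

By Radon's theorem, the points $(\langle r_i,M_tr_i\rangle)_t$ have two equal convex combinations on disjoint index sets. Combining the $r_i$ with the square roots of these weights gives orthonormal vectors $v,v'$. On their span, each bilinear form $M_t$ is a scalar $\gamma_t$ times the inner product.

Choose also orthonormal $f_1,f_2\in\mathbb R^{n-m}$ orthogonal to the ranges of all $W_t'$. For $2/\Lambda\le\varphi\le\frac12$, let $\mathcal S$ be the plane with orthonormal basis

$$\Big(\frac v\Lambda,\ \sqrt{1-\Lambda^{-2}}\,f_1\Big),\qquad\Big(\frac{\sqrt3\,v'}{\varphi\Lambda},\ \sqrt{1-3(\varphi\Lambda)^{-2}}\,f_2\Big).$$

In the corresponding coordinates $e=(\xi,\upsilon)$, we have $\|Ae\|^2=\xi^2+3\upsilon^2/\varphi^2$. The orthogonal projection of $(I-W_tA)e$ onto $\mathcal S$ is

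$$(\xi',\upsilon')=\big((1-\gamma_t)\xi,\ (1-\omega_t)\upsilon\big),\qquad\omega_t=3\gamma_t/\varphi^2. \tag{13}$$

Nearest points in a subset of $\mathcal S$ depend only on (13).

Let $\mathcal C=\{|\upsilon|\le\varphi\xi\}$ and $x^\star=-(1,\varphi)$, so that the initial error is $(1,\varphi)$. On this convex cone, $\|e\|\le\|Ae\|\le2\|e\|$. Together with Property 1, this gives Assumption 1 whenever $0\in\mathcal K-x^\star\subset\mathcal C$. Also $[x^\star]\le4$.

**Step 2: A finite prior.** Take $\varphi=\frac12$ and $\mathcal K-x^\star=\{0,(1,\pm\frac12)\}$. Starting from either nonzero point, the inner products of (13) with the two nonzero points are $\frac54-4\gamma_t$ and $\frac34+2\gamma_t$. One of these is at least $\frac34$, which exceeds $\frac12\|(1,\frac12)\|^2=\frac58$. So the nearest point is never $0$, and (13) has norm greater than $\frac12$. This proves (a).

**Step 3: A convex prior.** Take $\mathcal K=x^\star+\mathcal C$, and consider $\varphi=2^{-j}$ for $1\le j\le24T$. For a fixed $t$, the values of $\omega_t$ that fall in $(0,9)$ form a geometric sequence with ratio $4$, so they sum to less than $12$. Hence, for some $j$,

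$$\sum_{t:\,0<\omega_t<9}\omega_t\le\tfrac12. \tag{14}$$

Fix this $j$, and track $\xi$ and $o=|\upsilon|/(\varphi\xi)$, both initially $1$. Projection onto $\mathcal C$ never decreases the first coordinate. While $o\ge\frac12$, there are three cases.

- If $\omega_t\le0$, then $1-\omega_t\ge1-\gamma_t\ge1$, and neither $\xi$ nor $o$ decreases.
- If $0<\omega_t<9$, then $0<\gamma_t\le\omega_t\le\frac12$. The point stays in $\mathcal C$, and both quantities are multiplied by at least $1-\omega_t$.
- If $\omega_t\ge9$, then $|\upsilon'|>\varphi\xi'$ and
$$\xi'+\varphi|\upsilon'|\ge\xi\Big(1-\frac{\varphi^2\omega_t}3+\frac{\varphi^2(\omega_t-1)}2\Big)\ge(1+\varphi^2)\xi.$$
The projection lies on an edge of $\mathcal C$, so $o=1$. Its first coordinate is $(\xi'+\varphi|\upsilon'|)/(1+\varphi^2)\ge\xi$.

By (14), both $\xi$ and $o$ remain at least $\frac12$. Omitting the last projection cannot reduce the norm of the error. This proves (b). □

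### A.4 Proof of Theorem 4

Let $P$ project onto the eigenspaces of $A^\top A$ with eigenvalue greater than $1/\gamma$, and let $Q=I-P$. Starting from $z=0$, consider

$$u=z-\gamma\nabla f(z),\qquad p^+=\operatorname{prox}_{\gamma\tau R}(u),\qquad d=p^+-z,\qquad z^+=z+(Q+\delta P)d. \tag{15}$$

In the estimates we translate $x^\star$ to the origin. Put $h(x)=R(x^\star+x)-R(x^\star)$, $w=APz$, and

$$H(x)=\tau h(x)-\langle\nu,Ax\rangle+\tfrac12\|AQx\|^2,\qquad F(x)=H(x)+\tfrac12\|APx\|^2.$$

For every $v$,

$$\begin{aligned}
H(p^+)-H(v)&+\langle w,AP(p^+-v)\rangle+\tfrac1\gamma\langle Pd,p^+-v\rangle\\
&+\tfrac1{2\gamma}\big(\|Q(p^+-v)\|^2-\|Q(z-v)\|^2\big)\le0.
\end{aligned} \tag{16}$$

To see this, take the subgradient inequality for the proximal step. Then use $\|AQd\|^2\le\|Qd\|^2/\gamma$ and

$$\langle AQz,AQ(p^+-v)\rangle\ge\tfrac12\big(\|AQp^+\|^2-\|AQv\|^2-\|AQd\|^2\big).$$

#### A.4.1 Arbitrary $\rho$ and $\beta$

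A layer with $W=0$ and $\theta=0$ leaves $x$ unchanged and sets $g=0$, whatever its perturbation is. Alternating proximal layers with such layers realizes (15) for $\gamma=\|A\|^{-2}$, in which case $P=0$.

By (2), $H(x)\ge\tau\alpha\|x\|-\tau^2/2$. So (16) with $v=0$ gives

$$\|p^+\|^2+2\gamma\tau\alpha\|p^+\|\le\|z\|^2+\gamma\tau^2.$$

Put $b_j=(1+\gamma\alpha^2)^{-j/2}\sup_{\mathcal X}\|x\|$, and use $\tau=\alpha b_{j+1}$ at step $j$. If $\|z\|\le b_j$, the right side is at most $b_{j+1}^2+2\gamma\tau\alpha b_{j+1}$. Hence $\|p^+\|\le b_{j+1}$. After $t$ layers the network has made $\lceil t/2\rceil$ steps, which proves (a).

#### A.4.2 Constant $\rho\ne0$ and $\beta=0$

**Step 1: Realizing (15).** Write $A=\sum_i\varsigma_ia_iv_i^\top$ over its nonzero singular values. Put

$$\chi=10^{-3}\alpha^2,\qquad \gamma=\delta/\chi,\qquad \psi_i=1-\delta\gamma\varsigma_i^2-(1-\delta)/\rho.$$

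Choose $\delta$ between $\sqrt\chi/(2\|A\|)$ and $\sqrt\chi/\|A\|$ so that no $\psi_i$ vanishes. This excludes only finitely many values.

In the original coordinates, let $\tilde x_i=\langle v_i,x\rangle-\langle a_i,y\rangle/\varsigma_i$. For $W=\sum_ic_i\varsigma_i^{-1}v_ia_i^\top$, the map $x\mapsto x-W(Ax-y)$ multiplies $\tilde x_i$ by $1-c_i$ and fixes the kernel component.

Use $\theta=\gamma\tau$ in even layers and $\theta=0$ in odd layers, so that even layers have no perturbation. Take $W^{(0)}=\gamma A^\top$, and use the following coefficients $c_i$ afterwards.

| | odd layers | even layers |
|---|---|---|
| $\gamma\varsigma_i^2\le1$ | $0$ | $\gamma\varsigma_i^2$ |
| $\gamma\varsigma_i^2>1$ | $-(1-\delta)/(\rho\psi_i)$ | $1-\psi_i$ |

In the second row, the odd layer outputs $(1-c_i)\tilde p_i^+-c_i\rho(\tilde u_i-\tilde p_i^+)$. The next denoiser input is $\psi_i$ times this, namely

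$$(1-\delta)\tilde u_i+\delta(1-\gamma\varsigma_i^2)\tilde p_i^+.$$

This agrees with (15). The first row and the kernel component agree with (15) directly.

**Step 2: An energy inequality.** We use an auxiliary average, as in accelerated proximal methods (Auslender & Teboulle, 2006). Let $\bar p^+=(1-\delta)\bar p+\delta p^+$, with $\bar p=z$ initially. Then $P\bar p=Pz$ and $z^+-\bar p^+=(1-\delta)Q(p^+-\bar p)$. Put

$$\bar F=F(\bar p),\qquad K=\tfrac\chi2\|z-\bar p\|^2,\qquad G=\tfrac\chi2\|Qz\|^2+\tfrac1{2\gamma}\|Pz\|^2.$$

Since $w^+=w+\delta APd$ and $\delta^2\|A\|^2\le\chi$,

$$\delta\langle w,APd\rangle\ge\tfrac12\|w^+\|^2-\tfrac12\|w\|^2-\tfrac\chi2\|Pd\|^2.$$

Also,

$$\chi\langle Pd,p^+\rangle\ge\tfrac1{2\gamma}\big(\|Pz^+\|^2-\|Pz\|^2\big)+\tfrac\chi2\|Pd\|^2.$$

Multiply (16) by $\delta$ and use the convexity of $H$. The choices $v=\bar p$ and $v=0$ give, respectively,

$$\bar F^+-\bar F+(1+2\delta)K^+-K\le-\tfrac\chi2\|Pd\|^2,$$

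$$\bar F^+-\bar F+\delta\big(\bar F+\tfrac12\|w\|^2\big)+G^+-G\le0.$$

For $\tau\ge\sigma$, sharpness gives

$$\bar F+4\tau^2\ge\tau\alpha\|\bar p\|+\tfrac14\|A\bar p\|^2. \tag{17}$$

Let $V=2(\bar F+4\tau^2)+(1+2\delta)K+G$. Since $G\le2K+\chi\|\bar p\|^2+\frac12\|w\|^2$,

$$V\le3\big(\bar F+4\tau^2+\tfrac12\|w\|^2+2K\big)+\chi\|\bar p\|^2.$$

If $V\le100\tau^2$, then (17) gives $\chi\|\bar p\|^2\le3\tau^2$. Adding the two inequalities obtained from (16) then yields

$$V^++\tfrac\chi2\|Pd\|^2\le(1-\delta/3)V+5\delta\tau^2\le100\tau^2. \tag{18}$$

We have $p^+=z^++(1-\delta)Pd$ and $\frac\chi2\|z^+\|^2\le V^+$. Hence (18) gives $\|p^+\|\le20\tau/\sqrt\chi$.

**Step 3: Decreasing the threshold.** Use $\tau_i=\max\{2^{-i}Y,\sigma\}$ for $\lceil14/\delta\rceil$ steps in stage $i$. Initially $K=0$ and $h(\bar p)\le0$, so $V\le12\tau_0^2$.

By (18), a stage that starts with $V\le100\tau^2$ ends with $V\le16\tau^2$. At that point, (2) and (17) give $-h(\bar p)\le\|A\bar p\|\le6\tau$. Replacing $\tau$ by $\tau'\in[\tau/2,\tau]$ therefore leaves $V\le22\tau^2\le100\tau'^2$. So the error bound of Step 2 holds in every stage. Each stage uses $O(\|A\|/\alpha)$ layers, which proves (b). □

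### A.5 Proof of Corollary 1

**Step 1: Sharpness.** By compactness, there is $0<\Delta\le\frac12$ such that $\|v_S\|_1\le(1-2\Delta)\|v_{S^c}\|_1$ for all $v\in\ker A$ and $|S|\le s$. Define

$$\psi(e)=\min_{|S|\le s}\big((1-\Delta)\|e_{S^c}\|_1-\|e_S\|_1\big).$$

This function is $\sqrt n$-Lipschitz, and $\psi(v)\ge\frac\Delta2\|v\|$ on $\ker A$.

Let $a_0$ be the least nonzero singular value of $A$, and set $\lambda=a_0/(2\sqrt n)$. Write $e=v+e'$ with $v\in\ker A$ and $e'\perp\ker A$. Then $\|Ae\|+\lambda\psi(e)\ge\frac{a_0}2\|e'\|+\frac{\lambda\Delta}2\|v\|$. With $\alpha=\lambda\Delta/2$, this gives

$$\|Ae\|+\lambda\psi(e)\ge\alpha\|e\|. \tag{19}$$

For $s$-sparse $x^\star$, we have $\|x^\star+e\|_1-\|x^\star\|_1\ge\psi(e)$. Thus $R=\lambda\|\cdot\|_1$ is $\alpha$-sharp, and Theorem 4(a) proves (a).

**Step 2: General thresholding rules.** Let $S=\operatorname{supp}x^\star$, $\vartheta=\lambda\theta$ and $e=D_\theta(u)-x^\star$. If $i\notin S$ and $e_i\ne0$, then $u_i$ has the sign of $e_i$ and $|u_i|\ge\max\{\vartheta,|e_i|\}$. Hence, for all $i\notin S$,

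$$u_ie_i\ge(1-\Delta)\vartheta|e_i|+\Delta e_i^2.$$

For $i\in S$, let $u_i^0=\sup\{u:\phi_\vartheta(u)\le x_i^\star\}$. Since $|\phi_\vartheta(u)-u|\le\vartheta$, we can write $u_i^0=x_i^\star+\vartheta v_i$ with $|v_i|\le1$. Monotonicity gives $(u_i-u_i^0)e_i\ge0$, and the triangle inequality gives $|u_i-u_i^0|\ge|e_i|-2\vartheta$. Therefore

$$(u_i-x_i^\star)e_i\ge\vartheta v_ie_i+|e_i|(|e_i|-2\vartheta)_+\ge\vartheta v_ie_i+\tfrac12(e_i^2-4\vartheta^2)_+.$$

Summing over $i$ proves (5) with

$$\zeta=\Delta,\qquad N=2\lambda\sqrt s,\qquad h(e)=\lambda\Big((1-\Delta)\|e_{S^c}\|_1+\sum_{i\in S}v_ie_i\Big).$$

This $h$ is sublinear and at least $\lambda\psi$, so (19) gives (7) at every order. Condition (6) holds with $L=\|A\|$. This proves (b).

**Step 3: Dimension-free constants.** Now take $\Delta$ from (8) and $\lambda=a/(2\sqrt s)$, so that $N=a$. The minimum defining $\psi(e)$ is attained at the set $S_0$ of the $s$ entries of $e$ that are largest in magnitude. Put

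$$X=\|Ae\|/a+\|e_{S_0^c}\|_1/\sqrt s.$$

By (8), $\|e_{S_0}\|\le X$ and

$$\|Ae\|+\lambda\psi(e)\ge\tfrac12\|Ae\|+\lambda\Delta\|e_{S_0^c}\|_1\ge\tfrac12a\Delta X.$$

Also $\|e_{S_0^c}\|^2\le\|e_{S_0^c}\|_1\|e_{S_0}\|/\sqrt s\le X^2$. Thus $\|e\|\le\sqrt2X$, and (19) holds with $\alpha=a\Delta/3$.

Splitting $e$ into blocks of $\ell$ entries in order of decreasing magnitude gives

$$\|Ae\|\le U\|e\|+U\|e\|_1/\sqrt\ell\le U\|e\|+\tfrac\lambda{80}\|e\|_1.$$

The formula for $h$ gives $\lambda\|e\|_1\le2h(e)+\frac32a\|e\|$. Applying (8) to a coordinate vector gives $a\le U$. Hence (6) holds with $L=2U$. Substituting these constants in Theorem 1 gives $k=O(U^2/(a^2\Delta^4))$. □
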